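\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{condition}{Condition}
\newlist{enumcond}{enumerate}{1}
\setlist[enumcond,1]{label=\textup{(\alph*)},itemsep=1pt}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\wh}{\widehat}

\title{An elementary proof that data fusion improves worst-case estimation of causal dose-response functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
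\maketitle

\begin{abstract}
Data for estimating a causal dose-response function often come from several sources, few of which are fully aligned with the target population. The main theorem of \citet{lim2025} states that a kernel ridge estimator that also uses the partially aligned sources has smaller worst-case risk than every estimator that discards them. Its proof combines orthogonal statistical learning, local Rademacher complexities, and Fano's method. We give a short proof that needs only Mercer's expansion and the Markov and Cauchy--Schwarz inequalities. The upper and lower bounds each come from a second-moment calculation. The proof covers the whole parameter range of the theorem, after a misprint in its threshold is corrected, and applies to both the penalized and the norm-constrained forms of the estimator. The original analysis also caps the supremum norm of the estimator at one. We do not need this cap, and we show by example that imposing it can make the conclusion false.
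\end{abstract}

\section{Introduction}

The causal dose-response function (CDRF) gives the mean outcome that a population would experience at each level of a continuous exposure. Learning a whole curve takes many observations, so it is natural to borrow from sources that match the target population only in part. One source may have the right covariate distribution, and another the right conditional outcome distribution. \citet{li2023} developed efficiency theory for this kind of data fusion when the parameter is finite dimensional.

For a single source, \citet{kennedy2017} and \citet{bonvini2022} estimated the CDRF by smoothing a doubly robust pseudo-outcome, and \citet{kim2026} obtained minimax rates for a two-stage kernel method. \citet{lim2025} treated multiple sources. They constructed a Neyman-orthogonal loss and minimized it by kernel ridge regression. Their analysis culminates in their Theorem~4: if the expected number of fully aligned observations is at most $n/(\log n)^{2+h}$ for some $h>0$, then this estimator beats, in the worst case, any estimator based on those observations alone.

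The only proof of this theorem that we know of is the original one. Its upper bound applies the oracle inequality of \citet{foster2023}, which rests on Talagrand's inequality. It also uses a local Rademacher bound of \citet{nie2021}, an interpolation inequality of \citet{mendelson2010}, and an approximation theorem of \citet{smale2003}. Its lower bound first removes the randomness of the aligned sample size through a Bayes risk argument. It then follows \citet{zhang2023} in applying Fano's inequality to a Varshamov--Gilbert packing.

We use lighter tools, none of which is new. Bounding empirical linear and quadratic forms through the second moments of their eigen-coordinates is a classical device for smoothing splines \citep{cox1990,gu1993}; see especially \citet[Chapter~9]{gu2013}. The resulting bounds involve the effective dimension familiar from kernel regression \citep{caponnetto2007,fischer2020}; \citet{kalogridis2026} gives a recent treatment for general losses. The product form of the nuisance bias is the usual double robustness property \citep{kennedy2017}. For lower bounds, \citet{duchi2013} and \citet{chen2016} replaced packings by small-ball probabilities, and \citet{venkataramanan2018} used moments of the likelihood ratio to obtain error probabilities near one. The inequality we use is the order-two case of a bound of \citet{esposito2023}; see also \citet[Remark~3.9]{esposito2026}. We prove each step directly.

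Our main contribution is to show that these tools suffice:
\begin{enumerate}
\item We prove the upper bound without empirical process theory. The second-moment device works when the squared effective dimension is $o(n)$. The smoothness assumption that \citet{lim2025} make for their \emph{lower} bound, together with their tuning, guarantees this.
\item We prove the lower bound by one change of measure, with no packing and no reduction to a fixed sample size. The resulting threshold does not shrink as the confidence level grows.
\end{enumerate}
The original analysis replaces the estimator by a minimizer over functions bounded by one. Our last contribution concerns this step:
\begin{enumerate}[resume]
\item We prove the theorem for the capped estimator whenever the approximation bound asserted in the original proof holds. We also give a kernel for which that bound, and the capped version of the theorem, are false.
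\end{enumerate}

\section{Data Fusion Framework and Estimator}

The setting and assumptions in this section are those of \citet[Conditions~1--6]{lim2025}, regrouped.

\subsection{Statistical Setting and Model}

Under the target distribution $Q$, a unit has covariates $X$, exposure $A\in[0,1]^d$, and outcome $Y\in\mathbb{R}$. The outcome regression and the CDRF are
\[
m_0(x,a):=\E_Q[Y\mid X=x,A=a],\qquad \theta_0(a):=\int m_0(x,a)\,Q_X(dx).
\]
Fix a probability measure $\mu$ on $[0,1]^d$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. We observe $n$ independent copies of $(X,A,Y,S)\sim P$, where $S$ labels one of finitely many sources. Two known sets of sources, $\cS_X$ and $\cS_Y$, tie $P$ to $Q$.

\begin{condition}[Data Fusion]\label{cond:fusion}
For fixed constants $M_\xi,M_\eta,c_1\ge1$:
\begin{enumcond}
\item (Source probabilities) $P(S\in\cS_X)\ge1/M_\xi$ and $P(S\in\cS_Y)\ge1/M_\eta$.
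\item (Overlap) $Q_{X,A}\ll P_{X,A}(\cdot\mid S=s)$ for each $s\in\cS_Y$, and the density of $Q_{X,A}$ with respect to $P_{X,A}(\cdot\mid S\in\cS_Y)$ lies in $[1/c_1,c_1]$.
\item (Alignment) $X$ has law $Q_X$ in each source in $\cS_X$, and $Y$ given $(X,A)$ has law $Q_{Y\mid X,A}$ in each source in $\cS_Y$.
\end{enumcond}
\end{condition}

Under this condition $P$ determines $\theta_0$, and the risk of a function $\theta$ is $L_P(\theta):=\|\theta-\theta_0\|^2$.

Smoothness is measured by a kernel $\mathcal K$ on $[0,1]^d$ with reproducing kernel Hilbert space $\cH$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the positive eigenvalues of its integral operator on $L^2(\mu)$, and let $e_1,e_2,\dots$ be orthonormal eigenfunctions. We write $f_j:=\langle f,e_j\rangle$.

\begin{condition}[Kernel]\label{cond:kernel}
The kernel is continuous and strictly positive definite. There are $p\in(0,1)$ and positive constants $G_1,G_2,M_e$ such that $G_1j^{-1/p}\le\sigma_j\le G_2j^{-1/p}$ and $|e_j|\le M_e$ for all $j$.
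\end{condition}

We use Mercer's theorem in the following form \citep{steinwart2012}. The $e_j$ can be chosen so that the functions $\sqrt{\sigma_j}\,e_j$ are orthonormal in $\cH$. Every $f\in\cH$ is continuous, equals $\sum_jf_je_j$ in $L^2(\mu)$, and satisfies $\sum_jf_j^2/\sigma_j\le\|f\|_\cH^2$.

\begin{condition}[Target Model]\label{cond:target}
Fix $\alpha\in(0,1/2)$, $c_\mu\ge1$, and $\sigma,M_Y,R>0$, and put $\beta:=1-2\alpha$. The model $\cQ$ is the set of all $Q$ with the following properties.
\begin{enumcond}
\item (Bounded regression) $|m_0|\le1$.
\item (Moments) $\E_Q[|Y-\theta_0(A)|^l\mid X,A]\le\frac12\,l!\,\sigma^2M_Y^{l-2}$ for all integers $l\ge2$.
\item (Exposure density) $Q_{A\mid X}$ has a density with respect to $\mu$ that lies in $[1/c_\mu,c_\mu]$.
\item (Source condition) $\theta_0=\sum_j\theta_{0,j}e_j$ with $\sum_j\sigma_j^{-\beta}\theta_{0,j}^2\le R^2$.
\end{enumcond}
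\end{condition}

Let $\cP$ be the set of all $P$ that satisfy Condition~\ref{cond:fusion} for some $Q\in\cQ$. We write $C$ for constants that depend only on the constants in Conditions~\ref{cond:fusion}--\ref{cond:target}, and we set
\[
\rho:=\frac{\beta}{p+\beta},\qquad \nu_n:=\frac{(\log n)^2}{n}.
\]

\subsection{The Orthogonal Loss}

The nuisance parameter is $g_0:=(\xi_0,\eta_0,w_0,m_0,\theta_0)$, where
\[
\xi_0:=\frac1{P(S\in\cS_X)},\qquad
\eta_0:=\frac1{P(S\in\cS_Y)},\qquad
w_0:=\frac{d(Q_X\times\mu)}{dP_{X,A}(\cdot\mid S\in\cS_Y)}.
\]
With $M_w:=c_1c_\mu$, we have $1/M_w\le w_0\le M_w$.\footnote{\citet{lim2025} state the bounds in Condition~\ref{cond:fusion}(b) $Q$-almost everywhere, but compute as if the sources in $\cS_Y$ put no mass on $Q_{X,A}$-null sets. If they do put mass there, the outcomes there are unrestricted, and the estimated weight must vanish there, as $w_0$ does. With that convention our proofs are unchanged.} One half of the sample is used to form an estimate $\wh g=(\wh\xi,\wh\eta,\wh w,\wh m,\wh\tau)$ of $g_0$. Its error is $\varepsilon:=\{\int|\wh g-g_0|^2\,d(Q_X\times\mu)\}^{1/2}$, where $|\cdot|$ is the Euclidean norm on $\mathbb R^5$.

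\begin{condition}[Nuisance Estimators]\label{cond:nuis}\leavevmode
\begin{enumcond}
\item (Boundedness) $0\le\wh\xi\le M_\xi$, $0\le\wh\eta\le M_\eta$, $0\le\wh w\le M_w$, $|\wh m|\le1$, and $|\wh\tau|\le1$.
\item (Uniform rate) $\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{P\in\cP}P^n\{\varepsilon>M\nu_n^{1/4}\}=0$.
\end{enumcond}
\end{condition}

Each of the other $N=\lceil n/2\rceil$ observations is paired with an independent draw $B\sim\mu$, and $\PN$ denotes the average over these $N$ units. Any other fixed splitting fraction changes only the constants. Probabilities written $P^n$ include the draws of $B$. Up to a term free of $\theta$, the empirical orthogonal loss of \citet{lim2025} is
\[
\wh L(\theta):=\PN\bigl[\theta(B)^2+2v\,\theta(B)+2u\,\theta(A)\bigr],
\]
where
\begin{align*}
u&:=\mathbf 1(S\in\cS_Y)\,\wh\eta\,\wh w(X,A)\{\wh m(X,A)-Y\},\\
v&:=\mathbf 1(S\in\cS_X)\,\wh\xi\,\{\wh\tau(B)-\wh m(X,B)\}-\wh\tau(B).
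\end{align*}

\subsection{The Kernel Ridge Estimator}

Kernel ridge regression can be indexed by a penalty $\lambda$ or by a radius $c$:
\begin{equation}\label{eq:est}
\wh\theta=\argmin_{\theta\in\cH}\bigl\{\wh L(\theta)+\lambda\|\theta\|_\cH^2\bigr\}
\qquad\text{or}\qquad
\wh\theta\in\argmin_{\|\theta\|_\cH\le c}\wh L(\theta).
\end{equation}
The first problem has stationarity equation $\lambda\theta=-\PN[u\,\mathcal K(\cdot,A)+\{\theta(B)+v\}\mathcal K(\cdot,B)]$, whose solution is the closed form in Algorithm~2 of \citet{lim2025}. That solution also solves the second problem with $c$ equal to its own norm. We treat both forms at once, linking the two parameters by $c=R\lambda^{-\alpha}$. The tuning prescribed in their Theorem~4 is
\begin{equation}\label{eq:tune}
c\propto\nu_n^{-\alpha/(p+\beta)},\qquad\text{or equivalently}\qquad\lambda\propto\nu_n^{1/(p+\beta)}.
\end{equation}
The constant of proportionality is arbitrary, so $R$ need not be known.

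\section{Risk Bounds and the Worst-Case Gain from Data Fusion}

\subsection{Overview}

We state an upper bound with data fusion, a lower bound without it, and the theorem that compares them. We then examine the supremum norm cap. All proofs are in the appendix, and none uses a result of \citet{lim2025}. Table~\ref{tab:compare} shows what replaces each ingredient of their argument.

\begin{table}[tb]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab:compare}
\begin{tabular}{@{}lll@{}}
\toprule
Task & \citet{lim2025} & This paper\\
\midrule
Approximation error & Smale--Zhou theorem & Truncating the eigen-expansion\\
Nuisance error & Third derivatives, interpolation & One exact identity\\
Sampling error & Talagrand, local Rademacher bound & Two weighted sums of squares\\
Random aligned sample size & Chernoff bound, Bayes reduction & Part of the likelihood ratio\\
Lower bound & Packing, Fano's inequality & Random signs, Cauchy--Schwarz\\
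\bottomrule
\end{tabular}
\end{table}

\subsection{Risk Bound}

\begin{lemma}[Risk Bound with Data Fusion]\label{lem:upper}
Assume Conditions~\ref{cond:fusion}--\ref{cond:target} and \ref{cond:nuis}\textup{(a)}. Let $\lambda>0$, $c=R\lambda^{-\alpha}$, and $\delta\in(0,1)$. For every $P\in\cP$, with probability at least $1-\delta-C/(n\lambda^{2p})$, each estimator in \eqref{eq:est} satisfies
\begin{equation}\label{eq:upper}
L_P(\wh\theta)\le C\left\{\lambda^\beta+\frac{n^{-1}+\varepsilon^4}{\delta\lambda^{p}}\right\}.
\end{equation}
If $\wh\theta$ instead minimizes $\wh L$ over a fixed closed convex set $\Theta$ with $0\in\Theta\subseteq\{\|\theta\|_\cH\le c\}$, the same holds with $C\min_{\theta\in\Theta}L_P(\theta)$ added to the right-hand side.
\end{lemma}

The bound has a simple reading. The estimator fits about $\lambda^{-p}$ coefficients, and each has variance of order $1/n$ and bias of order $\varepsilon^2$. The empirical Gram matrix of these coefficients has about $\lambda^{-2p}$ entries, each with variance of order $1/n$. This accounts for the term $C/(n\lambda^{2p})$. When $\beta\ge p$, the tuning \eqref{eq:tune} makes that term $O((\log n)^{-2})$.

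\subsection{Lower Bound and Efficiency Gain}

For a set of sources $\cT$, say that an estimator \emph{uses only $\cT$} if it is a possibly randomized function of the labels $S_1,\dots,S_n$ and of the observations with $S_i\in\cT$. An estimator without data fusion uses only $\cS_X\cap\cS_Y$.

\begin{lemma}[Lower Bound for Estimators Using Given Sources]\label{lem:lower}
Assume Conditions~\ref{cond:fusion}--\ref{cond:target} and $\beta\ge p$. There is a constant $c_\cQ>0$, depending only on $\cQ$, with the following property. Let $P'\in\cP$ and suppose $n_\cT:=nP'(S\in\cT)\ge1$. For every estimator $\underline\theta$ that uses only $\cT$, there is $P\in\cP$, with the same law of $S$ as $P'$, such that
\[
P^n\bigl\{L_P(\underline\theta)\ge c_\cQ\,n_\cT^{-\rho}\bigr\}\ge1-\exp\bigl(-n_\cT^{1-\rho}/64\bigr).
\]
\end{lemma}

The two lemmas yield Theorem~4 of \citet{lim2025}. Define
\[
\cP_{XY}:=\{P\in\cP:P(S\in\cS_X\cap\cS_Y)=n_{XY}/n\},
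\]
where $n_{XY}$ ranges over values for which this set is nonempty.

\begin{theorem}[Data Fusion Improves Worst-Case Performance]\label{thm:main}
Assume Conditions~\ref{cond:fusion}--\ref{cond:nuis} and $1-2\alpha\ge p$. Let $\wh\theta$ be either estimator in \eqref{eq:est}, tuned as in \eqref{eq:tune}. Fix $\delta\in(0,1/2]$ and $h>0$, and put $r:=c_\cQ\,\delta\,n_{XY}^{-\rho}/4$. There is $N_\delta<\infty$ such that, whenever
\[
N_\delta\le n_{XY}\le\frac{n}{(\log n)^{2+h}},
\]
every estimator $\underline\theta$ without data fusion satisfies
\begin{equation}\label{eq:main}
\sup_{P\in\cP_{XY}}P^n\bigl\{L_P(\underline\theta)\ge r\bigr\}
-\sup_{P\in\cP_{XY}}P^n\bigl\{L_P(\wh\theta)>r/(\log n)^{h\rho/2}\bigr\}\ge1-2\delta .
\end{equation}
\end{theorem}

As in the original, $N_\delta$ may depend on $h$, the model, the tuning constant, and the nuisance estimators. The printed statement in \citet{lim2025} has $n^{-\rho}$ in the definition of $r$, whereas both steps of their proof use $n_{XY}^{-\rho}$. The former is a misprint. Indeed, with $n^{-\rho}$ in $r$, Lemma~\ref{lem:lower} applied to the set of all sources shows that the second supremum in \eqref{eq:main} tends to one.

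\subsection{The Effect of a Supremum Norm Cap}

The original proof needs a Lipschitz loss. It therefore identifies the output of Algorithm~2, which has no cap, with the minimizer of $\wh L$ over
\[
\cH_c:=\{\theta\in\cH:\|\theta\|_\cH\le c,\ \|\theta\|_{L^\infty(\mu)}\le1\}.
\]
We call this minimizer the capped estimator. The proof of their Theorem~2 begins by asserting that
\begin{equation}\label{eq:approx}
\sup_{P\in\cP}\,\min_{\theta\in\cH_c}L_P(\theta)=O(c^{2-1/\alpha}),
\end{equation}
citing a theorem of \citet{smale2003} that concerns balls without a cap. Our proof covers the capped estimator whenever this assertion is true, but it is not always true.

\begin{proposition}[The Capped Estimator]\label{prop:cap}\leavevmode
\begin{enumcond}
\item If \eqref{eq:approx} holds, then Theorem~\ref{thm:main} holds for the capped estimator. This is the case for the Laplace kernel on $[0,1]$. If $\beta>p$ and the cap is raised from one to any larger constant, then Theorem~\ref{thm:main} holds for the capped estimator with no further assumption.
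\item There are a model and nuisance estimators satisfying Conditions~\ref{cond:fusion}--\ref{cond:nuis}, with $\beta>p$, such that for every $\delta<1/2$ and $h>0$ the capped estimator, tuned as in \eqref{eq:tune}, violates \eqref{eq:main} with $n_{XY}=\lfloor n/(\log n)^{2+h}\rfloor$ for infinitely many $n$.
\end{enumcond}
\end{proposition}

Thus the theorem holds in full generality for the estimator that Algorithm~2 computes, and no proof can extend it in full generality to the capped estimator.

\section{Discussion}

The argument gives somewhat more than Theorem~\ref{thm:main}. First, the upper bound uses only the case $l=2$ of Condition~\ref{cond:target}(b), so a bounded conditional second moment can replace sub-exponential tails. Second, both lemmas concern individual distributions. The theorem therefore holds on any submodel containing the distributions built in Appendix~\ref{app:lower}, with Condition~\ref{cond:nuis}(b) required only on that submodel. This is useful because uniform nuisance rates usually need smoothness assumptions that $\cP$ does not impose.

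Third, the logarithmic gap between $n_{XY}$ and $n$ comes from the assumed nuisance rate. Replace $\nu_n$, in Condition~\ref{cond:nuis}(b) and in \eqref{eq:tune}, by any sequence with $\nu_n\to0$ and $n\nu_n\to\infty$. Appendix~\ref{app:main} then gives $L_P(\wh\theta)=O_p(\nu_n^\rho)$ uniformly over $\cP$. If $\varepsilon=O_p(n^{-1/4})$ uniformly, we may take $\nu_n=(n\,n_{XY})^{-1/2}$. Data fusion then improves the worst-case rate along every sequence with $n_{XY}\to\infty$ and $n_{XY}=o(n)$.

The method also has limits. It does not give the rate $\nu_n^\rho$ when $\beta<p$, a range that the main theorem excludes. We have not revisited the general function classes or the explicit Lipschitz constants in Theorems~1--3 of \citet{lim2025}, since the comparison does not need them. Finally, like their Theorem~4, our result concerns the tuning \eqref{eq:tune} and not cross-validation.

\appendix
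\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{S\arabic{equation}}

\section*{\LARGE Appendices}

\section{Proof of the Main Theorem}

\subsection{Risk Bound with Data Fusion (Proof of Lemma~\ref*{lem:upper})}\label{app:upper}

\begin{proof}
We condition on the first half of the sample, so that $\wh g$ and $\varepsilon$ are fixed. Put $q_j:=\sigma_j/(\sigma_j+\lambda)$ and $\|f\|_\lambda^2:=\|f\|^2+\lambda\|f\|_\cH^2$. For $f\in\cH$,
\begin{equation}\label{eq:weights}
\sum_j\frac{f_j^2}{q_j}\le\|f\|_\lambda^2,
\qquad
\sum_jq_j\le\int_0^\infty\min\Bigl\{1,\frac{G_2}{\lambda x^{1/p}}\Bigr\}\,dx=\frac{G_2^p}{1-p}\,\lambda^{-p}.
\end{equation}
In particular $\sum_j|f_j|<\infty$, so $\sum_jf_je_j$ converges absolutely and uniformly to $f$ on the support of $\mu$. Almost surely, this support contains every $B_i$ and every $A_i$ with $u_i\ne0$. We may therefore expand $f$ term by term below.

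\paragraph{Step 1. A comparison function.}
Let $t:=\sum_{j:\sigma_j\ge\lambda}\theta_{0,j}e_j$. The source condition gives
\begin{equation}\label{eq:trunc}
\|t-\theta_0\|^2\le R^2\lambda^\beta=\lambda c^2,\qquad
\|t\|_\cH^2\le R^2\lambda^{\beta-1}=c^2.
\end{equation}
For the last claim of the lemma, let $t$ instead minimize $L_P$ over $\Theta$. In both cases $\|t\|_\cH\le c$ and $\|t-\theta_0\|\le\|\theta_0\|\le1$, so $\|t\|\le2$. Every estimator in the lemma satisfies
\begin{equation}\label{eq:basic}
\wh L(\wh\theta)+\lambda\|\wh\theta\|_\cH^2\le\wh L(t)+\lambda c^2.
\end{equation}
For the penalized estimator, compare its objective with that of $t$. For the others, use $\wh L(\wh\theta)\le\wh L(t)$ and $\|\wh\theta\|_\cH\le c$. Since the loss is quadratic,
\begin{equation}\label{eq:expand}
\wh L(t+f)-\wh L(t)=\|f\|^2+2\langle t-\theta_0,f\rangle+2W(f)+V(f,f),
\end{equation}
where
\begin{align*}
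W(f)&:=\PN\bigl[\{t(B)+v\}f(B)+uf(A)\bigr]-\langle t-\theta_0,f\rangle,\\
V(f,f')&:=\PN\bigl[f(B)f'(B)\bigr]-\langle f,f'\rangle.
\end{align*}

\paragraph{Step 2. Second moments of the coordinates.}
All integrals in this step are with respect to $Q_X\times\mu$. By Condition~\ref{cond:fusion} and the definition of $w_0$,
\[
\E[v\,e_j(B)]=\int e_j\Bigl\{\frac{\wh\xi}{\xi_0}(\wh\tau-\wh m)-\wh\tau\Bigr\},
\qquad
\E[u\,e_j(A)]=\int e_j\,\frac{\wh\eta\,\wh w}{\eta_0w_0}\,(\wh m-m_0).
\]
Adding $\langle\theta_0,e_j\rangle$ to their sum and using $\int e_j\theta_0=\int e_jm_0$, we obtain
\[
\E W(e_j)=\int e_j\left[\Bigl(\frac{\wh\xi}{\xi_0}-1\Bigr)\bigl\{(\wh\tau-\theta_0)-(\wh m-m_0)\bigr\}
+\Bigl(\frac{\wh\eta\,\wh w}{\eta_0w_0}-1\Bigr)(\wh m-m_0)\right].
\]
The nuisances and their estimates are bounded, $\xi_0,\eta_0\ge1$, and $w_0\ge1/M_w$. Hence each of the four factors in the square brackets has $L^2$ norm at most $C\varepsilon$. As $|e_j|\le M_e$, Cauchy--Schwarz gives $|\E W(e_j)|\le C\varepsilon^2$.

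Next, $\E\,t(B)^2\le4$ and $|v|\le2M_\xi+1$, while $\E u^2\le M_\eta^2M_w^2(2+\sigma)^2$ by Condition~\ref{cond:target}(b) with $l=2$. So $\operatorname{Var}W(e_j)\le C/n$. Also, $V(e_j,e_k)$ is a centered average of $N$ independent variables bounded by $M_e^2$. Therefore, for all $j$ and $k$,
\begin{equation}\label{eq:coord}
\E\,W(e_j)^2\le C(n^{-1}+\varepsilon^4),\qquad \E\,V(e_j,e_k)^2\le C/n.
\end{equation}

\paragraph{Step 3. From coordinates to all functions.}
Define $\overline W,\overline V\ge0$ by
\[
\overline W^2:=\sum_jq_jW(e_j)^2,\qquad\overline V^2:=\sum_{j,k}q_jq_kV(e_j,e_k)^2.
\]
Cauchy--Schwarz and \eqref{eq:weights} give, simultaneously for all $f\in\cH$,
\begin{equation}\label{eq:cs}
|W(f)|\le\overline W\,\|f\|_\lambda,\qquad|V(f,f)|\le\overline V\,\|f\|_\lambda^2.
\end{equation}
By \eqref{eq:weights} and \eqref{eq:coord}, $\E\overline W^2\le C\lambda^{-p}(n^{-1}+\varepsilon^4)$ and $\E\overline V^2\le C/(n\lambda^{2p})$. By Markov's inequality, with probability at least $1-\delta-C/(n\lambda^{2p})$,
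\begin{equation}\label{eq:event}
\overline W^2\le C\,\frac{n^{-1}+\varepsilon^4}{\delta\lambda^p}\qquad\text{and}\qquad\overline V\le\frac14.
\end{equation}

\paragraph{Step 4. Conclusion.}
Take $f=\wh\theta-t$, and note that $\|\wh\theta\|_\cH^2\ge\frac12\|f\|_\cH^2-c^2$. On the event \eqref{eq:event}, combining \eqref{eq:basic}, \eqref{eq:expand}, and \eqref{eq:cs} gives
\[
\tfrac12\|f\|_\lambda^2\le2\lambda c^2+2\bigl(\|t-\theta_0\|+\overline W\bigr)\|f\|_\lambda+\tfrac14\|f\|_\lambda^2.
\]
Since $2xy\le8x^2+y^2/8$, it follows that $\|f\|_\lambda^2\le16\lambda c^2+64(\|t-\theta_0\|+\overline W)^2$. Thus
\[
L_P(\wh\theta)\le2\|f\|^2+2\|t-\theta_0\|^2\le C\bigl(\lambda^\beta+\|t-\theta_0\|^2+\overline W^2\bigr).
\]
Both claims now follow from \eqref{eq:event} and the choice of $t$ in Step~1.
\end{proof}

\subsection{Lower Bound for Estimators Using Given Sources (Proof of Lemma~\ref*{lem:lower})}\label{app:lower}

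\begin{proof}
Set
\[
\bar\sigma:=\min\{1,\sigma,M_Y\},\qquad
\kappa:=\min\Bigl\{R^2G_1^\beta,\ \frac{\bar\sigma^2}{M_e^2},\ \frac{\bar\sigma^2}{32}\Bigr\},\qquad
c_\cQ:=\frac\kappa8,
\]
and let $J:=\lfloor n_\cT^{1-\rho}\rfloor$ and $\gamma:=(\kappa/n_\cT)^{1/2}$. Then $J\ge n_\cT^{1-\rho}/2$. Because $\beta\ge p$, we also have $J^2\le J^{1+\beta/p}\le n_\cT$.

\paragraph{Step 1. The alternatives.}
For $\omega\in\{-1,1\}^J$, let $\theta_\omega:=\gamma\sum_{j\le J}\omega_je_j$. Under $P_\omega$, draw $X$ from a fixed law, $A$ from $\mu$, and $S$ as under $P'$, all independently. Then draw $Y\sim\mathcal N(\theta_\omega(A),\bar\sigma^2)$. Define $P_\circ$ in the same way, with the zero function in place of $\theta_\omega$. We have
\[
|\theta_\omega|\le\gamma JM_e\le\bar\sigma\le1,\qquad
\sum_{j\le J}\sigma_j^{-\beta}\gamma^2\le G_1^{-\beta}J^{1+\beta/p}\gamma^2\le R^2.
\]
The $l$th absolute moment of a standard normal variable is at most $(l-1)!\le l!/2$ for $l\ge2$. Hence the law of $(X,A,Y)$ under $P_\omega$ lies in $\cQ$ and has CDRF $\theta_\omega$. Every source has this law, so $P_\omega\in\cP$.

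\paragraph{Step 2. The likelihood ratio.}
For the data that $\underline\theta$ may use, the likelihood ratio of $P_\omega^n$ to $P_\circ^n$ is
\[
\Lambda_\omega=\prod_{i:S_i\in\cT}\exp\Bigl\{\frac{2Y_i\theta_\omega(A_i)-\theta_\omega(A_i)^2}{2\bar\sigma^2}\Bigr\}.
\]
By independence across $i$, and since $e^x-1\le2x$ on $[0,1]$,
\[
\E_\circ\Lambda_\omega^2
=\Bigl\{1+\frac{n_\cT}{n}\int\bigl(e^{\theta_\omega^2/\bar\sigma^2}-1\bigr)\,d\mu\Bigr\}^n
\le\exp\Bigl(\frac{2n_\cT J\gamma^2}{\bar\sigma^2}\Bigr)\le e^{J/16}.
\]

\paragraph{Step 3. Change of measure.}
Let $E_\omega:=\{\|\underline\theta-\theta_\omega\|^2<J\gamma^2/4\}$. Fix a value of $\underline\theta$, and let $H$ count the indices $j\le J$ at which $\omega_j$ differs from the sign of $\langle\underline\theta,e_j\rangle$, with zero counted as positive. Then $\|\underline\theta-\theta_\omega\|^2\ge H\gamma^2$, so $E_\omega$ requires $H<J/4$. For uniformly random $\omega$, the count $H$ is $\mathrm{Binomial}(J,1/2)$. Markov's inequality for $3^{-H}$ therefore gives
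\[
2^{-J}\sum_\omega\mathbf 1(E_\omega)\le3^{J/4}(2/3)^J\le e^{-J/8}.
\]
This holds for every value of $\underline\theta$. By Cauchy--Schwarz, applied jointly to $\omega$ and the data,
\[
2^{-J}\sum_\omega P_\omega^n(E_\omega)
=2^{-J}\sum_\omega\E_\circ\bigl[\Lambda_\omega\mathbf 1(E_\omega)\bigr]
\le\bigl(e^{J/16}e^{-J/8}\bigr)^{1/2}=e^{-J/32}.
\]
So some $\omega$ has $P_\omega^n(E_\omega)\le\exp(-n_\cT^{1-\rho}/64)$. Since $J\gamma^2/4\ge c_\cQ n_\cT^{-\rho}$, we may take $P=P_\omega$.
\end{proof}

\subsection{Data Fusion Improves Worst-Case Performance (Proof of Theorem~\ref*{thm:main})}\label{app:main}

\begin{proof}
Apply Lemma~\ref{lem:lower} with $\cT=\cS_X\cap\cS_Y$ and any $P'\in\cP_{XY}$. The resulting $P$ lies in $\cP_{XY}$, and $r\le c_\cQ n_{XY}^{-\rho}$. Thus the first supremum in \eqref{eq:main} is at least $1-\delta$ once $n_{XY}^{1-\rho}\ge64\log(1/\delta)$.

By Condition~\ref{cond:nuis}(b), there is $M$ such that $\sup_{P\in\cP}P^n\{\varepsilon^4>M^4\nu_n\}\le\delta/3$ for all large $n$. For large $n$ we also have $\lambda\le1$, and so $\beta\ge p$ gives
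\[
n\lambda^{2p}\ge n\lambda^{p+\beta}\propto n\nu_n\to\infty.
\]
Now apply Lemma~\ref{lem:upper} with $\delta/3$ in place of $\delta$. Both $\lambda^\beta$ and $\lambda^{-p}\nu_n$ are proportional to $\nu_n^\rho$. Hence there is $C_\delta$, not depending on $n$, such that
\[
\sup_{P\in\cP}P^n\bigl\{L_P(\wh\theta)>C_\delta\nu_n^\rho\bigr\}\le\delta\qquad\text{for all large }n.
\]
The assumption on $n_{XY}$ says that $\nu_n\le n_{XY}^{-1}(\log n)^{-h}$. Therefore $C_\delta\nu_n^\rho\le r/(\log n)^{h\rho/2}$ as soon as $(\log n)^{h\rho/2}\ge4C_\delta/(c_\cQ\delta)$, and then the second supremum in \eqref{eq:main} is at most $\delta$. Since $n\ge n_{XY}\ge N_\delta$, one choice of $N_\delta$ meets all of these requirements.
\end{proof}

\section{The Capped Estimator}

\subsection{Sufficient Conditions (Proof of Proposition~\ref*{prop:cap}(a))}

\begin{proof}
Apply Lemma~\ref{lem:upper} with $\Theta=\cH_c$. Since $c^{2-1/\alpha}\propto\lambda^\beta$, under \eqref{eq:approx} the added term changes only the constant in \eqref{eq:upper}. Appendix~\ref{app:main} then applies as written.

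For the Laplace kernel $e^{-|a-a'|/\ell}$ on $[0,1]$, the space $\cH$ consists of the absolutely continuous functions with square-integrable derivative, and
\[
\|f\|_\cH^2=\frac{f(0)^2+f(1)^2}{2}+\frac12\int_0^1\Bigl\{\ell f'(a)^2+\frac{f(a)^2}{\ell}\Bigr\}\,da.
\]
Clipping the function $t$ of \eqref{eq:trunc} to $[-1,1]$ increases neither this norm nor the distance to $\theta_0$. So \eqref{eq:approx} holds.

Finally, if $\beta>p$, then $\sum_j\sigma_j^\beta<\infty$. By Cauchy--Schwarz,
\[
\|t-\theta_0\|_{L^\infty(\mu)}\le M_eR\Bigl(\sum_{j:\sigma_j<\lambda}\sigma_j^\beta\Bigr)^{1/2}\to0\qquad\text{as }\lambda\to0.
\]
For large $n$, uniformly over $\cP$, the function $t$ therefore obeys any fixed cap larger than one. The added term in Lemma~\ref{lem:upper} is then at most $C\lambda^\beta$.
\end{proof}

\subsection{A Counterexample (Proof of Proposition~\ref*{prop:cap}(b))}

\begin{proof}
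We build a CDRF that touches the cap at $a=1/2$ and whose truncated expansion overshoots it there. Few of the leading eigenfunctions will be able to correct the overshoot.

\paragraph{Step 1. The kernel.}
Let $\mu$ be uniform on $[0,1]$, and take $p=1/10$, $\alpha=1/4$, and $R=5$. Then $\beta=1/2$ and $\rho=5/6$. Consider the orthonormal basis consisting of $1$ and $\sqrt2\cos(\pi ka)$, $k\ge1$. The functions with odd $k$ vanish at $a=1/2$. With $z:=2\pi(a-1/2)$, the others are, up to sign,
\[
1,\quad\sqrt2\cos z,\quad\sqrt2\cos2z,\quad\dots.
\]
Let $J_i:=2^{4^i}$ for $i\ge1$. Enumerate the basis as $e_1,e_2,\dots$ by placing the displayed functions, in order, at the indices in $\{1,2\}\cup\bigcup_i(J_i,2J_i]$, and those with odd $k$ at the remaining indices. The kernel $\mathcal K(a,a'):=\sum_jj^{-10}e_j(a)e_j(a')$ is continuous. It is strictly positive definite because the span of the $e_j$ is dense in $C[0,1]$. Thus Condition~\ref{cond:kernel} holds.

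\paragraph{Step 2. The CDRF.}
Fix $J=J_i$ with $i\ge2$. For $J<j\le2J$ we have $e_j=\sqrt2\cos(l_jz)$ for an integer $l_j\le2J$. Put $\zeta:=1/(4J^2)$ and
\[
\theta_0:=\cos z+\frac\zeta J\sum_{J<j\le2J}\{1-\cos(l_jz)\}.
\]
Since $0\le1-\cos(lz)\le l^2(1-\cos z)$ for integers $l$, we have $\cos z\le\theta_0\le1$. The source condition holds because
\[
\sum_jj^5\theta_{0,j}^2\le\zeta^2+16+J(2J)^5\frac{\zeta^2}{2J^2}=\zeta^2+17\le R^2.
\]

\paragraph{Step 3. Distance from the capped ball.}
Let $\theta\in\cH_c$ with $c\le J^{5/2}/8$. Then $\theta(1/2)\le1$ by continuity, and
\[
\Bigl|\sum_{j>J}\theta_je_j(1/2)\Bigr|\le c\Bigl(2\sum_{j>J}j^{-10}\Bigr)^{1/2}\le cJ^{-9/2}\le\frac\zeta2.
\]
On the other hand, $\sum_{j\le J}\theta_{0,j}e_j(1/2)=1+\zeta$. Hence $\sum_{j\le J}(\theta_{0,j}-\theta_j)e_j(1/2)\ge\zeta/2$. At most $2J_{i-1}=2J^{1/4}$ of the functions $e_1,\dots,e_J$ are nonzero at $1/2$. By Cauchy--Schwarz,
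\begin{equation}\label{eq:far}
\|\theta-\theta_0\|^2\ge\frac{(\zeta/2)^2}{4J^{1/4}}=\frac{J^{-17/4}}{256}.
\end{equation}

\paragraph{Step 4. The model and the nuisance estimators.}
Let $X$ be constant, $\cS_X=\{1,2\}$, and $\cS_Y=\{1,3\}$. Take $c_1=c_\mu=\sigma=M_Y=1$ and $M_\xi=M_\eta=2$. Throughout $\cP$ we then have $w_0=1$, and $m_0$ equals the CDRF. Let $\wh w=1$, and let $\wh\xi$ and $\wh\eta$ be the inverse sample proportions, truncated at $2$. Estimate the first $\lceil n^{1/6}\rceil$ coefficients of the CDRF by averaging $Ye_j(A)$ over the first-half observations with $S\in\cS_Y$. Let $\wh m=\wh\tau$ be the resulting series, clipped to $[-1,1]$.

With probability tending to one uniformly over $\cP$, at least $n/8$ observations enter these averages. Given this, the integrated variance and squared bias of the series are both at most $Cn^{-5/6}$. Thus $\varepsilon=O_p(n^{-5/12})$ uniformly, and Condition~\ref{cond:nuis} holds.

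\paragraph{Step 5. Conclusion.}
Here \eqref{eq:tune} reads $c\propto\nu_n^{-5/12}$. For each large $i$, let $n$ be the largest sample size with $c\le J^{5/2}/8$, so that $J\asymp\nu_n^{-1/6}$. Let $n_{XY}=\lfloor n/(\log n)^{2+h}\rfloor$. Define $P\in\cP_{XY}$ by giving source $1$ probability $n_{XY}/n$ and splitting the rest equally between sources $2$ and $3$. In every source, let $A\sim\mu$ and $Y\sim\mathcal N(\theta_0(A),1)$, with $\theta_0$ from Step~2.

By \eqref{eq:far}, the risk of the capped estimator is at least a constant times $\nu_n^{17/24}$, whatever the data. In contrast, $r$ is $n^{-20/24}$ up to logarithmic factors. For large $i$ the second supremum in \eqref{eq:main} therefore equals one, and the left-hand side is at most $0<1-2\delta$.
\end{proof}

\end{document}
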